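\documentclass{amsart}
\usepackage{amsmath,amssymb,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defi}[theorem]{Definition}
\newcommand{\re}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\dt}{\delta}
\newcommand{\st}{\mathit{s.t.}}
\newcommand{\mc}[1]{\mathcal{#1}}
\numberwithin{equation}{section}

\begin{document}

\title[Limits of Polynomial Extensions for GSIPs]
{Limits of Polynomial Extensions for Generalized Semi-Infinite Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hu and Nie solve polynomial generalized semi-infinite programs (GSIPs)
by an exchange algorithm whose convergence proof needs equicontinuous
polynomial extensions. We study how far this requirement can be relaxed,
and what it costs to enforce it. For a compact $m$-dimensional decision
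set, nonempty uniformly bounded index sets and a continuous value function,
the optimal values converge if the degrees of the extensions have a
nondecreasing bound $\Delta_k$ with $\sum_k\Delta_k^{-m}=\infty$.
This is sharp, by an example where extensions exist everywhere and every
choice of them fails. For nonempty compact convex index sets in $\re^p$
that depend on $n$ variables, semialgebraic case splitting and auxiliary
variables always give extension formulas with $p(n+1)$ free coefficients.
This number is optimal for $p\ge2$. If one formula must cover all decisions,
the worst-case number is $\Theta(\log d/\log\log d)$ for fixed $n$ and
$p\ge 2$, where $d$ is the sum of the degrees of the constraints.
For a family of smooth quartic curves, neither device gives
extensions at all points.
\end{abstract}

\maketitle

\section{Introduction}

A generalized semi-infinite program (GSIP) has the form
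\begin{equation}\label{GSIP}
\left\{\begin{array}{cl}
\min & f(x)\\
\st & g(x,u)\ge 0\quad\forall u\in U(x),\\
 & x\in X .
\end{array}\right.
\end{equation}
Here $f$ and $g=(g_1,\ldots,g_s)$ are polynomials. The decision set and
the index sets
\begin{align}
X&=\{x\in\re^n: c_{eq}(x)=0,\ c_{in}(x)\ge0\},\label{setX}\\
U(x)&=\{u\in\re^p: h_{eq}(x,u)=0,\ h_{in}(x,u)\ge0\}\label{setU}
\end{align}
are described by finite tuples of polynomials, with $n,p\ge1$.
We write $f^*$ for the optimal value and
\[
v(x)\coloneqq\min_{1\le j\le s}\ \min_{u\in U(x)}g_j(x,u)
\]
for the value function.

Let $\hat x\in X$ and $\hat u\in U(\hat x)$. A {\it polynomial extension}
at $(\hat x,\hat u)$ is a polynomial vector $q$ such that
\[
q(\hat x)=\hat u,\qquad q(x)\in U(x)\quad\forall x\in X.
\]
The algorithm of Hu and Nie \cite[Algorithm~3.3]{HN} starts from
$\mc F_0=X$. In loop $k$ it finds a minimizer $\hat x_k$ of $f$ on
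$\mc F_k$, with value $f_k\le f^*$, and stops if $v(\hat x_k)\ge0$.
Otherwise, for each violated $g_j$, it finds a minimizer $\hat u_{k,j}$ of
$g_j(\hat x_k,\cdot)$ on $U(\hat x_k)$ and an extension $q_{k,j}$ at
$(\hat x_k,\hat u_{k,j})$. Adding the cuts $g(x,q_{k,j}(x))\ge0$ to
$\mc F_k$ gives $\mc F_{k+1}$.

The convergence theorem \cite[Theorem~3.5]{HN} assumes that $v$ is
continuous and the $q_{k,j}$ are equicontinuous at an accumulation point.
Bounded degrees and coefficients are enough for the latter, and
\cite[Section~4]{HN} has such formulas for boxes, simplices, spherical
shells and ellipsoids. Other index sets are brought to these shapes by hand.
The set $X$ is split into cases, and auxiliary variables such as a cube
root or a maximum are added \cite[Examples~6.3, B.4, B.7]{HN}.
The treatment of a general $U(x)$ is left open in \cite[Section~7]{HN}.

Polynomial extensions were introduced for bilevel optimization in
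\cite{NWYZ}. They realize a conceptual method of Still \cite{Still01}.
Later work proves their existence over finite sets \cite{NTZ}, searches
for linear and quadratic ones \cite{NYZ}, or assumes that they exist
\cite[Assumption~4.1]{HNZ}.

An extension formula also turns the GSIP into an ordinary semi-infinite
program (SIP), by a substitution that is affine in the new index.
Nonlinear substitutions are known under constraint qualifications
\cite{Still99}, but they can destroy the convexity of the lower level
problem; see \cite{SSK}. The affine question is dual to a version of
Mazur's problem on universal finite-dimensional normed spaces.
Gr\"unbaum \cite{Gru} and Bessaga \cite{Bes} answered that problem
negatively, and Klee \cite{Klee} studied the dimensions of bodies that are
universal for classes of polytopes. We do not know of earlier sharp bounds
for semialgebraic families.

\bigskip\noindent
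{\bf Contributions}\,
We first let the degrees of the extensions grow.

\smallskip\noindent
(1) Assume that $X$ is compact of dimension $m\ge1$, the sets $U(x)$ are
nonempty and uniformly bounded, and $v$ is continuous. Let $\Delta_k$ be
nondecreasing. The bound $\deg q_{k,j}=O(\Delta_k)$ guarantees
$f_k\to f^*$ for all infinite runs on all such GSIPs if and only if
\[
\sum\nolimits_k\Delta_k^{-m}=\infty
\]
(Theorems~\ref{thm:conv} and \ref{thm:fail}). Necessity is shown by one
GSIP for each $m$. It has extensions at all points, yet $f_k<1$ and
$f^*=9$ however they are chosen.

\smallskip
We then ask what cases and auxiliary variables can achieve. The cost of an
extension formula is its number $N$ of free coefficients, which is also the
index dimension of the resulting SIP. Cases and auxiliary variables may be
described by arbitrary semialgebraic conditions.

\smallskip\noindent
(2) Assume that every $U(x)$ is nonempty, compact and convex. Fix $n$ and
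$p$, and let the degrees in \eqref{setX}--\eqref{setU} have sum at most $d$.
Then $N=p(n+1)$ is achieved with $d^{O(1)}$ cases, and
$N=O(\log d/\log\log d)$ is achieved with one case
(Theorem~\ref{thm:upper}). No continuity or constraint qualification is
needed. If $X$ is compact and $U$ is continuous, we get quadratic
extensions with bounded coefficients over compact sets, so that
\cite[Theorem~3.5]{HN} applies (Corollary~\ref{cor:alg}).

\smallskip\noindent
(3) For $p\ge2$, both bounds on $N$ are sharp, already for polytopes with
a constant constraint matrix. No finite number of cases lowers $p(n+1)$ in
the worst case (Theorem~\ref{thm:low1}). One case can require
$N\ge(\frac18-o(1))\log d/\log\log d$, and a bounded $N$ can require
$d^{1/2-o(1)}$ cases (Theorem~\ref{thm:low2}).

\smallskip\noindent
(4) Convexity cannot be dropped. For a family of smooth quartic ovals,
extensions of every degree fail to exist at some points, after any
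countable splitting and with any auxiliary variables
(Theorem~\ref{thm:oval}).

\smallskip
Section~\ref{sec:pre} collects tools from real algebraic geometry.
Sections~\ref{sec:deg}--\ref{sec:oval} prove (1)--(4) in this order.
Section~\ref{sec:con} lists some remaining questions.

\section{Preliminaries}\label{sec:pre}

\noindent{\bf Notation}\,
We use $\|\cdot\|$ for the Euclidean and spectral norms, $B$ for the closed
unit ball of $\re^p$, and $\otimes$ for the Kronecker product.
Continuity of $U$ refers to the Hausdorff distance $d_H$.
The pair $(X,U)$ has {\it size at most} $d$ if the degrees in
\eqref{setX}--\eqref{setU} have sum at most $d$. We always take $d\ge16$.
In bounds that involve sizes, the implied constants depend only on the
numbers of variables.

We refer to \cite{BCR} for the basic facts on semialgebraic sets.
Such a set has {\it complexity at most} $\beta$ if it has a quantifier-free
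description by polynomials whose degrees have sum at most $\beta$.
When the total number of variables is fixed, quantifier elimination and
cylindrical decomposition increase complexity polynomially, and the latter
produces polynomially many cells \cite{BPR}.

\subsection{Smooth parametrizations}

A {\it basic cell} is a product of copies of $(0,1)$ and $\{0\}$.
Derivatives on it are taken in the interval coordinates.
Binyamini and Novikov \cite{BN} proved a triangular form of the
Yomdin--Gromov lemma. We use its refinement by Novikov and Zak, for
semialgebraic sets and smoothness order two.

\begin{theorem}[{\cite[Theorem~1.19]{NZ}}]\label{thm:NZ}
Let $\beta\ge2$. A cylindrical decomposition of $(0,1)^\ell$ into at most
$\beta$ cells of complexity at most $\beta$ has a cylindrical refinement
with $\beta^{O(1)}$ cells, each of which is the image of a basic cell of the
same type under a semialgebraic $C^2$ map $\phi=(\phi_1,\ldots,\phi_\ell)$.
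The function $\phi_i$ depends only on the first $i$ variables and is
strictly increasing in the $i$th. Its partial derivatives of order at most
two are bounded by $2$. Cells with the same projection to $\re^k$ have the
same $\phi_1,\ldots,\phi_k$.
\end{theorem}

\begin{cor}\label{cor:sel}
Let $G\subseteq(0,1)^{n+p}$ have complexity at most $\beta\ge2$.
Its projection to $\re^n$ has a partition into $\beta^{O(1)}$ sets $Y$,
each with a semialgebraic bijection $\gamma:Q\to Y$ from a basic cell
$Q\subseteq\re^n$, such that the following holds.
For every $(\gamma(\hat\tau),\hat z)\in G$ there is a $C^2$ map
$\psi:Q\to\re^p$, whose entries have first and second partial derivatives
bounded by $2$, with
\[
\psi(\hat\tau)=\hat z,\qquad(\gamma(\tau),\psi(\tau))\in G
\quad\forall\tau\in Q.
\]
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:NZ} to a decomposition compatible with $G$.
The sets $Y$ are the projections of the cells in $G$, and
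$\gamma=(\phi_1,\ldots,\phi_n)$ is shared by all cells over $Y$.
To get $\psi$, take the cell containing the given point and fix the last
$p$ variables in $(\phi_{n+1},\ldots,\phi_{n+p})$.
\end{proof}

\subsection{A Bernstein inequality}

Bos, Levenberg, Milman and Taylor \cite{BLMT} proved the following.
If a real algebraic set $M$ is a compact smooth submanifold, then there is
a constant $c_M$ such that every polynomial $P$ satisfies
\begin{equation}\label{bernstein}
\max_M\|\nabla_MP\|\le c_M\deg(P)\max_M|P|,
\end{equation}
where $\nabla_M$ is the tangential gradient.

\begin{lemma}\label{lem:cover}
If the set $X$ in \eqref{setX} is compact of dimension $m$, then it is a
finite union of linear images of such manifolds $M$, each of dimension at
most $m$.
\end{lemma}

\begin{proof}
Replace each inequality $c_j(x)\ge0$ by $c_j(x)=y_j^2$. This gives a
compact algebraic set of dimension $m$ that projects onto $X$.
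By resolution of singularities \cite{Hir}, each irreducible component
receives a regular map from a compact nonsingular algebraic set $M$ of the
same dimension, whose image contains all its nonsingular points.
The singular points form an algebraic set of smaller dimension, which is
handled by induction. Finally, replacing $M$ by the graph of the map
makes the map linear.
\end{proof}

\section{Extensions of growing degrees}\label{sec:deg}

In this section, $\Delta_0\le\Delta_1\le\cdots$ are positive integers, and
constants may depend on the GSIP. We first combine \eqref{bernstein} with
the usual packing argument for exchange methods (see, e.g., \cite{MB}).

\begin{theorem}[Convergence]\label{thm:conv}
Let $X$ be compact of dimension $m\ge1$, let the sets $U(x)$, $x\in X$, be
nonempty and uniformly bounded, and let $v$ be continuous on $X$.
Suppose the algorithm runs infinitely many loops, with
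\[
\deg q_{k,j}=O(\Delta_k),\qquad\sum\nolimits_k\Delta_k^{-m}=\infty.
\]
Then $\limsup_k v(\hat x_k)=0$, $f_k\to f^*$, and some accumulation point
of $\{\hat x_k\}$ is a minimizer of \eqref{GSIP}.
\end{theorem}

\begin{proof}
We have $v(\hat x_k)<0$ for all $k$. Suppose that $v(\hat x_k)\le-\eps<0$
for all $k\ge k_0$. Let $P_k(x)=g_j(x,q_{k,j}(x))$, where $g_j$ is a most
violated constraint in loop $k$. The polynomials $P_k$ are uniformly
bounded on $X$, have degrees $O(\Delta_k)$, and satisfy
\[
P_k(\hat x_k)\le-\eps,\qquad P_k(\hat x_l)\ge0\qquad(l>k\ge k_0).
\]
Lift each $\hat x_k$ to a point $y_k$ on one of the manifolds in
Lemma~\ref{lem:cover}. The iterates are distinct, so only finitely many
$y_k$ lie on manifolds of dimension zero. Fix a manifold $M$ of positive
dimension. By \eqref{bernstein}, there is $c>0$ such that points
$y_k,y_l\in M$ with $l>k\ge k_0$ have geodesic distance at least
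\[
2c/\Delta_k\ \ge\ c/\Delta_k+c/\Delta_l .
\]
So the open geodesic balls of radii $c/\Delta_k$ around these points are
disjoint. Their volumes are at least $c'\Delta_k^{-m}$ for some $c'>0$,
because $M$ is compact and $\dim M\le m$. Summing over the finitely many
manifolds gives $\sum_k\Delta_k^{-m}<\infty$, a contradiction.

Hence, along a subsequence, $v(\hat x_k)\to0$ and $\hat x_k\to x^*\in X$.
Then $v(x^*)=0$, so $x^*$ is feasible. The values $f_k$ are nondecreasing
and at most $f^*$. Therefore $f^*\le f(x^*)=\lim_kf_k\le f^*$.
\end{proof}

In particular, the stopping test $v(\hat x_k)\ge-\eps$ is eventually met
for each $\eps>0$. Unlike \cite[Theorem~3.5]{HN}, the theorem makes no
claim about all accumulation points.

To see that the series condition is sharp, consider
\begin{equation}\label{badGSIP}
\left\{\begin{array}{cl}
\min & (16x_1-1)^2\\
\st & \frac12+4x_1-u_1-u_2\ge0\quad\forall u\in U(x),\\
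 & x\in X=[0,1]^n,
\end{array}\right.
\end{equation}
where
\[
U(x)=\{u\in\re^2: u_1(u_1^2-x_1u_2)=0,\ 0\le u_2\le1\}.
\]
This set consists of the segment $\{0\}\times[0,1]$ and the arc
$\{(c\sqrt{x_1},c^2):|c|\le1\}$. So $U$ is continuous and uniformly
bounded. The only lower level minimizer is $(\sqrt{x_1},1)$, and
\[
v(x)=(2\sqrt{x_1}-1)(2\sqrt{x_1}+\tfrac12).
\]
Thus $x\in X$ is feasible if and only if $x_1\ge\frac14$, and $f^*=9$.

\begin{theorem}[Failure for every choice]\label{thm:fail}
For every $n\ge1$, the GSIP \eqref{badGSIP} has the following properties.
\begin{itemize}
\item[(i)] A polynomial extension exists at every pair $(\hat x,\hat u)$.
\item[(ii)] For every choice of minimizers and extensions, the algorithm
started from $\mc F_0=X$ never stops, and $f_k<1$ for all $k$.
\item[(iii)] If $\sum_k\Delta_k^{-n}<\infty$, then the extensions can be
chosen with degrees $O(\Delta_k)$.
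\end{itemize}
\end{theorem}

\begin{proof}
For odd $l$, let $S_l$ be the odd polynomial of degree $l$ with
$S_l(\sin\theta)=\sin l\theta$. It satisfies $S_l'(0)=l$ and
$|S_l(t)|\le\min\{1,l|t|\}$ on $[-1,1]$.

(i) If $\hat u_1=0$, the constant $\hat u$ is an extension. Otherwise
$\hat x_1>0$ and $\hat u=(c\sqrt{\hat x_1},c^2)$ with $|c|\le1$.
Take an odd $l$ such that
$\lambda\coloneqq\sin(\frac{\pi}{2l})/\sqrt{\hat x_1}\le1$, and define the
polynomial $r$ by $t\,r(t^2)=S_l(\lambda t)$. Then
\begin{equation}\label{polyr}
x_1r(x_1)^2\le1\ \text{ on }[0,1],\qquad\sqrt{\hat x_1}\,r(\hat x_1)=1.
\end{equation}
So $q=(c\,x_1r(x_1),\,c^2x_1r(x_1)^2)$ is an extension.

(ii) We show by induction that $\mc F_k$ contains a neighborhood of the
origin in $X$. If it does, then $f_k<1$ and $0<(\hat x_k)_1<\frac18$.
So $\hat x_k$ is infeasible, and its lower level minimizer has a nonzero
first entry. Let $q=(q_1,q_2)$ be any extension there. The polynomial
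$q_1(q_1^2-x_1q_2)$ vanishes on $X$ and $q_1\ne0$, so $q_1^2=x_1q_2$.
Hence $x_1$ divides $q_1$, and then it divides $q_2$. This gives
$g(0,q(0))=\frac12>0$, so the new cut keeps a neighborhood of the origin.

(iii) Put $l_k=2L\Delta_k+1$, with an integer $L$ so large that
$\sum_k(8/l_k)^n<\frac1{16}$. We choose the $k$th cut so that it removes
volume at most $(8/l_k)^n$ from $X$. Suppose this has been done for the
earlier cuts. The slab
\[
\{x\in X:f(x)\le\tfrac14\}=\{x\in X:\tfrac1{32}\le x_1\le\tfrac3{32}\}
\]
has volume $\frac1{16}$, so it meets $\mc F_k$ and contains
$\hat x\coloneqq\hat x_k$. Since $\sin\frac{\pi}{18}\le 1/\sqrt{32}$, there
is $r$ of degree $4$ satisfying \eqref{polyr}. Let
\[
P(x)=\prod_{i=1}^n\frac{S_{l_k}(x_i-\hat x_i)}{l_k(x_i-\hat x_i)},\qquad
q=\big(x_1r(x_1)P(x),\ x_1r(x_1)^2P(x)^2\big).
\]
The polynomial $P$ satisfies $P(\hat x)=1$ and $|P|\le1$ on $X$. So $q$ is
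an extension at $(\hat x,(\sqrt{\hat x_1},1))$ of degree $O(\Delta_k)$.
On $X$ we have $g(x,q(x))\ge\frac12-2|P(x)|$. A removed point therefore has
$|P(x)|>\frac14$, which forces $|x_i-\hat x_i|<4/l_k$ for all $i$.
These points have volume at most $(8/l_k)^n$.
\end{proof}

\section{Convex index sets}\label{sec:cvx}

This section constructs extensions of bounded degree by means of cases and
auxiliary variables.

\subsection{Extension formulas and affine models}

A {\it case} is a subset $Y\subseteq X$. A {\it lifting} of $Y$ is a set
$\widetilde Y$ of points $(x,y)$ in some Euclidean space that projects onto
$Y$. The entries of $y$ are the auxiliary variables, and the index set at
$(x,y)$ is still $U(x)$. An {\it extension formula with $N$ coefficients}
is a family
\[
q_0(x,y)+w_1q_1(x,y)+\cdots+w_Nq_N(x,y),\qquad w\in\re^N,
\]
with fixed polynomial vectors $q_i$, that contains an extension over
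$\widetilde Y$ at every pair $((\hat x,\hat y),\hat u)$. The formulas in
\cite[Section~4]{HN} have $N=p$ for boxes, simplices and ellipsoids, and
$N=2p$ for shells. Any uniform degree bound gives a formula with finite $N$.

\begin{defi}
An affine model of dimension $N$ over $Y$ consists of a set
$K\subseteq\re^N$ and maps $a:Y\to\re^p$, $D:Y\to\re^{p\times N}$ such that
\[
U(x)=a(x)+D(x)K\qquad\forall x\in Y.
\]
It is semialgebraic if $Y,K,a,D$ are. The maps need not be continuous.
\end{defi}

\begin{prop}\label{prop:dict}
A set $Y\subseteq X$ has a semialgebraic lifting that admits an extension
formula with $N$ coefficients if and only if there is a semialgebraic
affine model of dimension $N$ over $Y$.
\end{prop}

\begin{proof}
Given a formula, choose a semialgebraic map $y(x)$ with
$(x,y(x))\in\widetilde Y$. Let $a(x)=q_0(x,y(x))$, and let $D(x)$ have the
columns $q_i(x,y(x))$. Let $K$ be the set of all $w$ such that
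$a(x)+D(x)w\in U(x)$ for every $x\in Y$. This is a model.
Conversely, given a model, lift $Y$ to the graph of $(a,D)$. Then $a+Dw$
is an extension formula in the new variables $a,D$.
\end{proof}

Over $Y$, a model replaces the constraint of \eqref{GSIP} by the SIP
constraint
\[
g(x,a(x)+D(x)w)\ge0\qquad\forall w\in K.
\]
If $K$ and the functions $g_j(x,\cdot)$ are convex, then the new lower level
problems are convex too.

\begin{theorem}\label{thm:upper}
Let $(X,U)$ have size at most $d$, and let $U(x)$ be nonempty, compact and
convex for every $x\in X$.
\begin{itemize}
\item[(i)] The set $X$ has a partition into $d^{O(1)}$ sets, over each of
which there is a semialgebraic affine model of dimension $p(n+1)$.
\item[(ii)] Over $X$ there is a semialgebraic affine model of dimension
$O(\log d/\log\log d)$.
\end{itemize}
All these models have the form
\begin{equation}\label{model}
U(x)=\{a(x)+A(x)W\sigma(x):\ W\in K\},
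\end{equation}
where $A(x)\in\re^{p\times p}$, $\sigma(x)$ is a unit vector, and $K$ is a
compact convex set of matrices.
\end{theorem}

\subsection{Construction of the models}

We keep the assumptions of Theorem~\ref{thm:upper} and first normalize the
index sets. By John's theorem \cite{John}, applied in the affine hull of
$U(x)$, there are $a\in\re^p$ and a possibly singular
$A\in\re^{p\times p}$ with
\[
a+AB\subseteq U(x)\subseteq a+pAB.
\]
These pairs form a compact set. Let $(a(x),A(x))$ be the lexicographically
smallest one, and put
\[
C(x)\coloneqq\{z\in pB:\ a(x)+A(x)z\in U(x)\}.
\]
Then $C(x)$ is compact and convex, and
\begin{equation}\label{normal}
B\subseteq C(x)\subseteq pB,\qquad U(x)=a(x)+A(x)C(x).
\end{equation}
The graphs of $a,A,C$ are defined from $X$ and the graph of $U$ by
first-order formulas that depend only on $n$ and $p$. So they have
complexity $d^{O(1)}$.

The next lemma is the main step. We place each case on a sphere and replace
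a smooth selection of $C$ by a linear function on that sphere. The curvature
of the sphere pulls the values toward the origin, which absorbs the Taylor
remainder.

\begin{lemma}\label{lem:local}
Let $0<\dt\le\frac13$. There are a partition of $X$ into at most
$d^{O(1)}\dt^{-n}$ semialgebraic sets and a semialgebraic map
$\sigma:X\to\re^{n+1}$, with $\sigma\ge0$ and $\|\sigma\|=1$, such that each
set $Y$ of the partition has these properties.
\begin{itemize}
\item[(a)] $d_H(C(x),C(\hat x))\le\dt$ for all $x,\hat x\in Y$.
\item[(b)] For all $\hat x\in Y$ and $\hat z\in C(\hat x)$, there is
$W\in\re^{p\times(n+1)}$ with
\[
\|W-\hat z\sigma(\hat x)^T\|\le\dt,\qquad W\sigma(\hat x)=\hat z,\qquad
W\sigma(x)\in C(x)\quad\forall x\in Y.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Move the graph of $C$ into $(0,1)^{n+p}$, by a fixed semialgebraic
bijection $\re^n\to(0,1)^n$ in $x$ and a fixed affine map in $z$.
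Apply Corollary~\ref{cor:sel} and move back. We get $d^{O(1)}$ bijections
$\gamma$ from basic cells $Q$, whose images partition $X$. Through each
$\hat z\in C(\gamma(\hat\tau))$ there is a $C^2$ selection
$\psi(\tau)\in C(\gamma(\tau))$ with first and second derivatives $O(1)$.

Cut each $Q$ by a grid of half-open cubes of side $\eta=c\dt$, where
$c>0$ is small and depends only on $n,p$. The sets $Y$ are the images of
the nonempty parts. On a cube with lowest corner $\tau_0$, put
\[
t=\frac{\tau-\tau_0}{\eta\sqrt n}\in[0,n^{-1/2}]^n,\qquad
\sigma(\gamma(\tau))=\big(t,\sqrt{1-\|t\|^2}\,\big).
\]
Let $x,\hat x\in Y$ have the coordinates $t,\hat t$, so that
$\|t-\hat t\|\le1$. Regard the selection $\psi$ through
$\hat z\in C(\hat x)$ as a function of $t$. Let $L$ be its Jacobian at
$\hat t$, with zero columns for the trivial coordinates of $Q$.
Since $Q$ is convex and $c$ is small,
\begin{equation}\label{taylor}
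\|L\|\le\dt,\qquad\|\psi(t)-\hat z\|\le\dt,\qquad
\|\hat z+L(t-\hat t)-\psi(t)\|\le\dt\|t-\hat t\|^2.
\end{equation}
The second inequality gives (a).

For (b), write $\sigma=\sigma(x)$, $\hat\sigma=\sigma(\hat x)$,
$L_0=[\,L\ \ 0\,]$, and define
\[
W\coloneqq\hat z\hat\sigma^T+L_0(I_{n+1}-\hat\sigma\hat\sigma^T).
\]
The first two claims in (b) are immediate. Let
\[
\theta\coloneqq1-\hat\sigma^T\sigma=\tfrac12\|\sigma-\hat\sigma\|^2.
\]
Then $\theta\in[0,1]$, since $\sigma,\hat\sigma\ge0$, and
$\|t-\hat t\|^2\le2\theta$. We compute
\[
W\sigma=(1-\theta)\hat z+L_0\big(\sigma-(1-\theta)\hat\sigma\big)
=(1-\theta)\big(\hat z+L(t-\hat t)\big)+\theta L_0\sigma .
\]
By \eqref{taylor}, this vector lies in $(1-\theta)\psi(t)+3\dt\theta B$.
That set is contained in $C(x)$, because $C(x)$ is convex and contains both
$\psi(t)$ and $3\dt B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
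(i) Take $\dt=\frac13$ in Lemma~\ref{lem:local}. For each $Y$, let
\begin{equation}\label{setK}
K\coloneqq\{W:\ \|W\|\le p+1,\ \ W\sigma(x)\in C(x)\ \ \forall x\in Y\}.
\end{equation}
This set is compact, convex and semialgebraic. The matrices in (b) belong
to it, so $K\sigma(x)=C(x)$ on $Y$. Now \eqref{normal} gives \eqref{model}.

(ii) We may assume that $d$ is large. Put
\[
\dt=(\log d)^{-1/(2p)},\qquad\kappa=\frac1{2(p+1)}.
\]
Lemma~\ref{lem:local} gives sets $Y_1,\ldots,Y_J$ with $J\le d^{O(1)}$.
We attach a unit vector $\omega_i$ to each $Y_i$. Cases with similar sets
$C(x)$ will only need slightly different vectors. This saves the factor
$\log\log d$.

Cover $pB$ by $O(\dt^{-p})$ cubes of diameter $\dt$. Pick a point
$x^{(i)}\in Y_i$, and let the {\it label} $\lambda(i)$ be the set of cubes
that meet $C(x^{(i)})$. There are $\exp(O(\sqrt{\log d}))$ labels.
If $\lambda(i)=\lambda(j)$, then $d_H(C(x^{(i)}),C(x^{(j)}))\le\dt$, so (a)
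gives
\begin{equation}\label{label}
d_H(C(\hat x),C(x))\le3\dt\qquad(\hat x\in Y_i,\ x\in Y_j).
\end{equation}

We use two standard packings. First, there are unit vectors
$\xi_\lambda\in\re^{M_1}$, one for each label, with
\[
|\xi_\lambda^T\xi_\mu|\le\kappa\quad(\lambda\ne\mu),\qquad
M_1=O(\sqrt{\log d}).
\]
Indeed, for normalized random sign vectors, a given pair fails with
probability at most $2\exp(-\kappa^2M_1/2)$. Second, there are unit vectors
$\zeta_1,\ldots,\zeta_J\in\re^{M_2}$ with
\[
\|\zeta_i-\zeta_j\|\ge\eps\coloneqq\sqrt{8\dt/\kappa}\quad(i\ne j),\qquad
M_2=O(\log d/\log\log d).
\]
Indeed, a maximal $\eps$-separated subset of the unit ball of $\re^{M_2-1}$
has at least $\eps^{-(M_2-1)}$ points, and it can be lifted to a hemisphere.
Here $\log(1/\eps)$ has order $\log\log d$. Define the unit vectors
\[
\omega_j=\big(\sqrt{1-\kappa}\,\xi_{\lambda(j)},\ \sqrt\kappa\,\zeta_j\big),
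\qquad\tilde\sigma(x)=\omega_j\otimes\sigma(x)\quad(x\in Y_j).
\]

Let $\hat x\in Y_i$ and $\hat z\in C(\hat x)$. Take $W$ from (b) and put
$\widetilde W=\omega_i^T\otimes W$. Then $\|\widetilde W\|\le p+1$,
$\widetilde W\tilde\sigma(\hat x)=\hat z$, and
\[
\widetilde W\tilde\sigma(x)=(\omega_i^T\omega_j)\,W\sigma(x)
\qquad(x\in Y_j).
\]
We check that this vector always lies in $C(x)$.

\smallskip\noindent
Case I: $j=i$. This is (b).

\smallskip\noindent
Case II: $\lambda(j)\ne\lambda(i)$. Then
$|\omega_i^T\omega_j|\le2\kappa=1/(p+1)$, so the vector lies in
$B\subseteq C(x)$.

\smallskip\noindent
Case III: $j\ne i$ and $\lambda(j)=\lambda(i)$. Then
\[
\omega_i^T\omega_j=1-\tfrac\kappa2\|\zeta_i-\zeta_j\|^2\in[0,1-4\dt].
\]
Since $\sigma(\hat x)^T\sigma(x)\in[0,1]$ and $0\in C(\hat x)$, the first
claim in (b) and \eqref{label} give
\[
W\sigma(x)\in C(\hat x)+\dt B\subseteq C(x)+4\dt B\subseteq(1+4\dt)C(x).
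\]
The assertion follows from $(1-4\dt)(1+4\dt)\le1$.

\smallskip
Now define $K$ by \eqref{setK}, with $X$ and $\tilde\sigma$ in place of $Y$
and $\sigma$. This gives a model of the form \eqref{model} over $X$, of
dimension $p(n+1)(M_1+M_2)$.
\end{proof}

\subsection{Consequence for the algorithm}

The liftings above need not be closed. For continuous $U$ and compact $X$,
they can be made compact.

\begin{cor}\label{cor:alg}
Let $X$ be compact, and let $U$ be continuous on $X$ with nonempty compact
convex values. Then $X$ is the union of the projections of finitely many
compact sets of the form \eqref{setX} in variables $(x,y)$, over each of
which all pairs have extensions of degree at most two with uniformly bounded
coefficients. With these extensions, on each of these sets, the algorithm
either stops with the correct answer or all its accumulation points are
minimizers of the GSIP over that set.
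\end{cor}

\begin{proof}
Take a model \eqref{model} over $X$. The sets $U(x)$ are uniformly bounded,
so $y(x)=(a(x),A(x),\sigma(x))$ is bounded. The closure $\widetilde X$ of
its graph is compact and semialgebraic. The identity
$U(x)=\{a+AW\sigma:W\in K\}$ extends to all $(x,a,A,\sigma)\in\widetilde X$,
since both sides are continuous. So the quadratic maps $a+AW\sigma$, with
$W\in K$, give extensions at all pairs. By the finiteness theorem
\cite[Theorem~2.7.2]{BCR}, $\widetilde X$ is a finite union of sets of the
form \eqref{setX}. On each of them, all subproblems have compact feasible
sets, $v$ is continuous, and the extensions are equicontinuous.
Thus \cite[Theorems~3.4 and 3.5]{HN} apply.
\end{proof}

\section{Lower bounds for polyhedral index sets}\label{sec:low}

This section shows that both dimensions in Theorem~\ref{thm:upper} are
optimal for $p\ge2$. By Proposition~\ref{prop:dict}, the bounds hold for
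extension formulas of any degree, with any number of semialgebraic
auxiliary variables. For $p=1$, the index sets are intervals and $N=1$
suffices.

\subsection{Arbitrarily many cases}

Choose pairwise nonparallel vectors $e_{ij}\in\re^p$, for $0\le i\le n$ and
$1\le j\le p$, such that $e_{i1},\ldots,e_{ip}$ is a basis for each $i$.
Distinct points of the curve $(1,t,\ldots,t^{p-1})$ will do.
With $x_0\coloneqq1$, consider the zonotopes
\begin{equation}\label{zono}
U(x)=\sum_{i=0}^n\sum_{j=1}^px_i\,[0,e_{ij}],\qquad x\in X=[1,2]^n.
\end{equation}
Their facet normals do not depend on $x$, and their support functions are
affine in $x$. So $U(x)$ is given by inequalities that are jointly affine
in $(x,u)$.

\begin{theorem}\label{thm:low1}
Let $p\ge2$, and let $X,U$ be as in \eqref{zono}. If $X$ is covered by
finitely many sets with semialgebraic affine models, then one of the models
has dimension at least $p(n+1)$.
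\end{theorem}

\begin{proof}
One of the sets has nonempty interior. Let $(K,a,D)$ be its model, of
dimension $N$. Being semialgebraic, $a$ and $D$ are differentiable at some
interior point $\hat x$. Let $\mc A$ be the space of affine maps
$\re^n\to\re^p$, which has dimension $p(n+1)$. For $w\in\re^N$, let
$\Lambda(w)\in\mc A$ be the first order Taylor polynomial of $a(x)+D(x)w$ at
$\hat x$. The map $\Lambda$ is affine. It is enough to show that it is onto.

Let $\nu\in\re^p$ be orthogonal to no $e_{ij}$, and define $z_\nu\in\mc A$ by
\[
z_\nu(x)=\sum_{\nu^Te_{ij}>0}x_ie_{ij}.
\]
For all $x\in X$ and all $\mu$ near $\nu$, the point $z_\nu(x)$ maximizes
$\mu^Tu$ on $U(x)$. Choose $w\in K$ with
$a(\hat x)+D(\hat x)w=z_\nu(\hat x)$. The function
\[
x\mapsto\mu^T\big(z_\nu(x)-a(x)-D(x)w\big)
\]
is nonnegative near $\hat x$ and zero at $\hat x$, so its gradient vanishes
there. As $\mu$ ranges over an open set, we get $\Lambda(w)=z_\nu$.

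Fix $(i,j)$. Since the generators are pairwise nonparallel, some $\nu_0$ is
orthogonal to $e_{ij}$ and to no other generator. For small $\eps>0$,
\[
z_{\nu_0+\eps e_{ij}}(x)-z_{\nu_0-\eps e_{ij}}(x)=x_ie_{ij}.
\]
The maps $x\mapsto x_ie_{ij}$ form a basis of $\mc A$. Hence $\Lambda$ is
onto.
\end{proof}

\subsection{Few cases}

The next bound is a quantitative form of the counting idea used for Mazur's
problem \cite{Bes,Klee}: one set has too few affine images.
Let $T_k$ be the Chebyshev polynomial with $T_k(\cos\theta)=\cos k\theta$.
Put $\ell=\lfloor\log_4d\rfloor$ and
$\nu_j=(\cos\frac{2\pi j}\ell,\sin\frac{2\pi j}\ell)$. On $X=[-1,1]^n$,
define
\begin{equation}\label{polygon}
\begin{aligned}
P(x)&=\{u\in\re^2:\ \nu_j^Tu\le1+\ell^{-2}T_{4^j}(x_1),\ \ 0\le j<\ell\},\\
U(x)&=P(x)\times[0,1]^{p-2}.
\end{aligned}
\end{equation}
The degrees have sum $2n+2(p-2)+(4^\ell-1)/3$. We take $d$ so large that
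this sum is at most $d$ and $\ell\ge4$.

\begin{theorem}\label{thm:low2}
Let $p\ge2$, and let $X,U$ be as in \eqref{polygon}. Suppose $X$ is covered
by $J$ sets with affine models of dimension at most $N$, not necessarily
semialgebraic. Then
\[
J\,(1+4\ell^2)^{2(N+1)}\ \ge\ 2^\ell\ \ge\ \tfrac12\sqrt d .
\]
In particular, $J=1$ forces $N\ge(\frac18-o(1))\log d/\log\log d$, and
$N=O(1)$ forces $J\ge d^{1/2-o(1)}$.
\end{theorem}

\begin{proof}
Let $\eta=\ell^{-2}$. Every nonzero vector makes an angle at most
$\pi/\ell$ with some $\nu_j$. So each $u\in P(x)$ has
$\|u\|\le(1+\eta)/\cos(\pi/\ell)\le2$. Also
$\cos(2\pi/\ell)=1-2\sin^2(\pi/\ell)\le1-8\eta$, whence
$(1+\eta)\cos(2\pi/\ell)\le1-\eta$. It follows that
$(1+\eta T_{4^j}(x_1))\nu_j\in P(x)$, so
\begin{equation}\label{support}
\max_{u\in P(x)}\nu_j^Tu=1+\eta T_{4^j}(x_1).
\end{equation}

Let $b=(b_0,\ldots,b_{\ell-1})$ be a vector of signs $\pm1$. The inequality
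$b_j\cos(4^j\theta)\ge\frac12$ holds on closed intervals of length
$\frac{2\pi}34^{-j}$ that repeat with period $2\pi4^{-j}$. The length at
level $j$ equals the period plus the length at level $j+1$. So each interval
contains one of the next level, and some $\theta$ satisfies all $\ell$
inequalities. Put $x^b=(\cos\theta,0,\ldots,0)$. By \eqref{support},
\begin{equation}\label{separated}
d_H(P(x^b),P(x^{b'}))\ge\eta\qquad(b\ne b').
\end{equation}

Fix one of the $J$ sets, say $Y$, with its model $(K,a,D)$. Let $E$ be the
space of bounded maps $K\to\re^2$ that are restrictions of affine maps, with
the supremum norm. Then $\dim E\le2(N+1)$. For $x^b\in Y$, the first two
entries of $a(x^b)+D(x^b)w$ define an element of $E$ with image $P(x^b)$.
These elements have norms at most $2$. By \eqref{separated}, their mutual
distances are at least $\eta$. The open balls of radius $\eta/2$ around them
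are disjoint and lie in a ball of radius $2+\eta/2$. Comparing volumes, $Y$
contains at most $(1+4/\eta)^{2(N+1)}$ of the $2^\ell$ points $x^b$.
\end{proof}

\section{A nonconvex obstruction}\label{sec:oval}

Let $X=[2,3]$, and consider the quartic ovals
\begin{equation}\label{oval}
U(x)=\{u\in\re^2:F(x,u)=1\},\qquad
F(x,u)=(u_1^2+u_2^2)(u_1^2+x^2u_2^2).
\end{equation}
They are compact and depend continuously on $x$. The linear independence
constraint qualification holds, since $u^T\nabla_uF=4$ on $U(x)$. The
analytic selection $x\mapsto F(x,\hat u)^{-1/4}\hat u$ passes through any
given pair $(\hat x,\hat u)$. Nevertheless, auxiliary variables cannot
produce polynomial extensions at all pairs. The proof follows the classical
treatment of unit equations over function fields.

\begin{theorem}\label{thm:oval}
Let $U$ be as in \eqref{oval}. Let $Y\subseteq X$, and let $V$ be a vector
space of real functions on $Y$, of finite or countable dimension.
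Then, for all but countably many $\hat x\in Y$, the set
\begin{equation}\label{values}
\{q(\hat x):\ q\in V^2,\ \ q(x)\in U(x)\ \ \forall x\in Y\}
\end{equation}
is at most countable. Consequently, if $X$ is covered by countably many
cases with arbitrary liftings, then some pair over one of the liftings has
no polynomial extension.
\end{theorem}

\begin{proof}
The space $V$ is an increasing union of countably many finite-dimensional
spaces, so we may assume $\dim V<\infty$. The set
\[
Z=\{q\in(V\otimes\mathbb C)^2:\ F(x,q(x))=1\ \ \forall x\in Y\}
\]
is complex algebraic, so it has finitely many irreducible components.
If the linear map $q\mapsto q(x)$ is constant on each component, then
\eqref{values} is finite at $\hat x=x$.

In each component, choose finitely many points that span its affine hull.
Any two points of an irreducible variety lie on an irreducible curve in it
\cite[Section~6]{Mum}. Joining the chosen points gives finitely many
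irreducible curves in $Z$. A linear map that is nonconstant on a component
is nonconstant on one of these curves. So it suffices to fix one such curve
$\Gamma$ and to show that $q\mapsto q(x)$ is nonconstant on $\Gamma$ for only
countably many $x\in Y$.

The normalization of $\Gamma$ is a compact connected Riemann surface $S$
with a finite set $\Sigma$ removed. Let $x$ be such that $q\mapsto q(x)$ is
nonconstant on $\Gamma$. The two entries of $q(x)$ define meromorphic
functions $u_1,u_2$ on $S$, with no poles outside $\Sigma$. Put
\[
z_\pm=u_1\pm\mathrm iu_2,\qquad\alpha=\frac{x+1}2,\qquad\beta=\frac{x-1}2.
\]
Since $u_1\pm\mathrm ixu_2=\alpha z_\pm-\beta z_\mp$, the equation $F=1$
reads
\[
z_+z_-(\alpha z_+-\beta z_-)(\alpha z_--\beta z_+)=1.
\]
Let $r=z_+/z_-$. If $r$ were constant, then $z_-^4$ would be constant, and
hence so would $z_\pm$ and $u_1,u_2$. Thus $r$ is nonconstant and maps $S$
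onto the Riemann sphere. Outside $\Sigma$, the four factors are finite and
nonzero, so $r$ omits the values $0,\infty,\alpha/\beta,\beta/\alpha$ there.
Therefore the divisor of $r$ is supported on $\Sigma$, and there are
$P_1,P_2\in\Sigma$ with $r(P_1)=\alpha/\beta$ and $r(P_2)=\beta/\alpha$.
This gives
\[
\frac{r(P_1)}{r(P_2)}=\Big(\frac{x+1}{x-1}\Big)^2.
\]
There are countably many divisors supported on $\Sigma$, and a divisor
determines $r$ up to a constant factor. So the left side lies in a countable
set that depends only on $(S,\Sigma)$. The right side is injective on
$[2,3]$. This proves the first claim.

For the second claim, some case $Y$ is uncountable. Choose $y(x)$ with
$(x,y(x))\in\widetilde Y$ for each $x\in Y$, and let $V$ consist of all
polynomials in $(x,y(x))$. By the first claim, there are $\hat x\in Y$ and
$\hat u\in U(\hat x)$ such that $\hat u$ is not in the set \eqref{values}.
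The pair $((\hat x,y(\hat x)),\hat u)$ has no polynomial extension.
\end{proof}

The regions $\{u:F(x,u)\le1\}$ bounded by these ovals are convex.
Indeed, with $b=1+x^2$, the Hessian of $F$ in $u$ has nonnegative diagonal
entries and determinant
\[
24b\,u_1^4+12(12x^2-b^2)\,u_1^2u_2^2+24bx^2u_2^4,
\]
and $12x^2\ge b^2$ on $[2,3]$. So Corollary~\ref{cor:alg} gives quadratic
extensions for the regions after lifting, while no lifting works for their
boundaries.

\section{Conclusions and Discussions}\label{sec:con}

For compact decision sets, nonempty uniformly bounded index sets and
continuous value functions, the series $\sum_k\Delta_k^{-m}$ decides which
nondecreasing degree bounds guarantee that the optimal values converge.
For nonempty compact convex index sets, the cases and auxiliary variables
used in the examples of \cite{HN} always yield extension formulas.
When $p\ge2$, the worst-case number of coefficients is exactly $p(n+1)$ with
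case splitting. Without splitting it has order $\log d/\log\log d$, for
fixed $n$ and $p$. For nonconvex index sets, these devices can fail.

The upper bounds are existence results. The exponent in $d^{O(1)}$ depends
on $n$ and $p$, the liftings may have long descriptions, and we do not claim
that the construction is practical. Several questions remain. What is the
exact exponent in the number of cases? Does Theorem~\ref{thm:upper} hold for
unbounded convex index sets? Does Theorem~\ref{thm:low1} hold for models
with no regularity at all? Which nonconvex families have affine models?

\begin{thebibliography}{99}

\bibitem{BPR} S.~Basu, R.~Pollack and M.-F.~Roy,
{\it Algorithms in Real Algebraic Geometry}, 2nd ed., Springer, 2006.

\bibitem{Bes} C.~Bessaga, A note on universal Banach spaces of a finite
dimension, {\it Bull. Acad. Polon. Sci.} 6 (1958).

\bibitem{BN} G.~Binyamini and D.~Novikov, The Yomdin--Gromov algebraic lemma
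revisited, {\it Arnold Math. J.} 7 (2021); arXiv:2009.02082.

\bibitem{BCR} J.~Bochnak, M.~Coste and M.-F.~Roy,
{\it Real Algebraic Geometry}, Springer, 1998.

\bibitem{BLMT} L.~Bos, N.~Levenberg, P.~Milman and B.~A.~Taylor, Tangential
Markov inequalities characterize algebraic submanifolds of $\re^N$,
{\it Indiana Univ. Math. J.} 44 (1995).

\bibitem{Gru} B.~Gr\"unbaum, On a problem of S.~Mazur,
{\it Bull. Res. Council Israel} 7F (1958).

\bibitem{Hir} H.~Hironaka, Resolution of singularities of an algebraic
variety over a field of characteristic zero, {\it Ann. of Math.} 79 (1964).

\bibitem{HN} X.~Hu and J.~Nie, Polynomial optimization relaxations for
generalized semi-infinite programs, arXiv:2303.14308.

\bibitem{HNZ} X.~Hu, J.~Nie and S.~Zhong, A global approach for generalized
semi-infinite programs with polyhedral parameter sets, arXiv:2502.01075.

\bibitem{John} F.~John, Extremum problems with inequalities as subsidiary
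conditions, in {\it Studies and Essays Presented to R.~Courant},
Interscience, 1948.

\bibitem{Klee} V.~Klee, Polyhedral sections of convex bodies,
{\it Acta Math.} 103 (1960).

\bibitem{Mum} D.~Mumford, {\it Abelian Varieties}, Oxford University Press,
1970.

\bibitem{MB} A.~Mutapcic and S.~Boyd, Cutting-set methods for robust convex
optimization with pessimizing oracles, {\it Optim. Methods Softw.} 24 (2009).

\bibitem{NTZ} J.~Nie, X.~Tang and S.~Zhong, Rational generalized Nash
equilibrium problems, arXiv:2110.12120.

\bibitem{NWYZ} J.~Nie, L.~Wang, J.~J.~Ye and S.~Zhong, A Lagrange multiplier
expression method for bilevel polynomial optimization,
{\it SIAM J. Optim.} 31 (2021).

\bibitem{NYZ} J.~Nie, J.~J.~Ye and S.~Zhong, Partial Lagrange multiplier
expressions and disjunctive decompositions for bilevel optimization,
arXiv:2304.00695.

\bibitem{NZ} D.~Novikov and B.~Zak, Fortifying the Yomdin--Gromov algebraic
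lemma, arXiv:2301.04953.

\bibitem{SSK} J.~Schwientek, T.~Seidel and K.-H.~K\"ufer,
A transformation-based discretization method for solving general
semi-infinite optimization problems, {\it Math. Methods Oper. Res.} 93 (2021).

\bibitem{Still99} G.~Still, Generalized semi-infinite programming: theory and
methods, {\it European J. Oper. Res.} 119 (1999).

\bibitem{Still01} G.~Still, Generalized semi-infinite programming: numerical
aspects, {\it Optimization} 49 (2001).

\end{thebibliography}

\end{document}
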